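\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsfonts, amsthm, amsmath}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Pc}{P_{\mathrm{cont}}}
\DeclareMathOperator{\vol}{vol}

\title{Worst-case containment probabilities for a Brownian particle
  in a moving trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A Brownian particle, released at the centre of a moving trap in
  $\R^d$, is lost as soon as its distance to that centre exceeds a
  given radius. Once the speed of the trap is prescribed, which path
  is the most likely to lose the particle? For an isotropic harmonic
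  trap, we prove that the straight line is a worst path, in every
  dimension and for every speed profile, horizon, radius and noise
  level. This follows from a comparison theorem: a path that builds up
  no more deterministic lag than another, over every time window, has
  at least the same containment probability, provided that the
  dimensions spanned by the two paths add up to at most $d+2$. In the
  plane this proviso always holds, and the theorem is a stochastic
  version of the Kneser--Poulsen inequality for intersections of
  discs. We show that no monotone coupling can give these results. For
  nonlinear traps, the answer depends on the dimension. On the line,
  moving in a single direction remains worst for every odd contracting
  force. In the plane, we construct a rotation-invariant contracting
  force and a non-constant speed profile for which a bent path is far
  more dangerous than the straight one.
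\end{abstract}

\section{Introduction}

Consider a particle in $\R^d$ that is attracted by a trap whose centre
follows a prescribed path $c$,
\[
dX_t = f(X_t-c(t))\,dt + \sigma\, dB_t .
\]
Here $f$ is Lipschitz and $\sigma>0$. A \emph{path} is an absolutely
continuous function $c:[0,T]\to\R^d$ with $c(0)=0$. The position
$Z_t:=X_t-c(t)$ relative to the trap solves
\begin{equation}
  \label{eq:sde}
  dZ_t = f(Z_t)\,dt-\dot c(t)\,dt+\sigma\, dB_t ,
\end{equation}
and we take $Z_0=0$ unless stated otherwise. For a trap of radius $R$,
the \emph{containment probability} of the path is
\[
\Pc(c):=\P\big(\|Z_t\|\le R \text{ for all } t\le T\big).
\]

In optical manipulation, estimates of this probability are used to set
a speed limit for the laser beam~\cite{yan}. With this application in
mind, Pham, Mallein and Slotine~\cite{pms} compared the containment
probabilities of different \emph{forces}. A speed limit, however, is
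only safe if it is safe along every trajectory that the beam may
follow, and this calls for a comparison of different \emph{paths}.
Given an integrable speed profile $v\ge0$, let
\[
\ell(t):=\Big(\int_0^t v(u)\,du\Big)e_1
\]
be the straight path at full speed. We ask whether
\begin{equation}
  \label{eq:question}
  \|\dot c\|\le v \ \text{ a.e.}\quad\Longrightarrow\quad
  \Pc(c)\ge\Pc(\ell).
\end{equation}

Two effects compete. A straight path maximizes the mean lag of the
particle behind the trap. On the other hand, it keeps pushing the
particle towards the same part of the boundary, while a turning path
also threatens the particles that have survived by being elsewhere.

In this paper, we prove~\eqref{eq:question} for the isotropic harmonic
trap $f(z)=-\lambda z$, $\lambda\ge0$, in every dimension
(Theorem~\ref{thm:dimd}). The worst case over all admissible paths is
thus given exactly by a single Ornstein--Uhlenbeck problem. The main
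step is to identify a dominance relation between two paths that orders
their containment probabilities. In the plane it applies to any two
paths (Theorem~\ref{thm:plane}), and in $\R^d$ it applies when the
dimensions of their spans add up to at most $d+2$. We then turn to
nonlinear contracting forces. We prove~\eqref{eq:question} for all odd
ones in dimension one (Theorem~\ref{thm:line}). In dimension two we
show that it can fail, at non-constant speed, for a rotation-invariant
gradient force (Theorem~\ref{thm:counter}).

Section~\ref{sec:context} reviews earlier work and explains why the
usual tools do not answer the question. Section~\ref{sec:main}
contains the comparison results for harmonic traps, and
Section~\ref{sec:contraction} deals with other contracting forces.
Section~\ref{sec:conclusion} lists what is left open.

\section{Practical and theoretical background}
\label{sec:context}

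\subsection{Containment probability vs fixed-time estimates}
\label{sec:fixed}

For the harmonic trap, $Z_t=U_t+\E Z_t$, where $U$ is a centred
Ornstein--Uhlenbeck process that does not depend on $c$. The law of
$\|Z_t\|$ at a \emph{fixed} time is therefore determined by the lag
$\|\E Z_t\|$, which is largest for the straight path.

This says little about containment. In the plane, choose $c$ so that
$\E Z_t=a(t)(\cos\omega t,\sin\omega t)$, where $a$ is smooth,
$a(0)=0$ and $\max a>R$. The law of each $\|Z_t\|$ is independent of
$\omega$, and $\Pc(c)>0$ when $\omega=0$. But $\Pc(c)\to0$ as
$\omega\to\infty$, because the mean then moves by nearly $2\max a$
within half a period, while $U$ hardly moves at all.

\subsection{Looseness of existing estimates for a moving trap}
\label{sec:loose}

Tube estimates for contracting systems (see~\cite{liu} for a recent
version) control the distance between the particle and its noiseless
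trajectory. To use them here, one subtracts the lag from $R$. This
gives away part of the trap, and all of it once the lag reaches $R$.

One may instead compare the radial components of the drifts, in the
manner of~\cite{ikeda,pms}. This replaces $-\dot c$
in~\eqref{eq:sde} by $vZ_t/\|Z_t\|$, that is, by an adversary who
watches the particle and always moves the trap away from it. To see
the cost, take $d\ge2$, $f=0$, $\sigma=1$ and $v$ constant. For a
drift $\nabla V$, the containment probability decays at the rate given
by the lowest Dirichlet eigenvalue of
$-\frac12\Delta+\frac12(\|\nabla V\|^2+\Delta V)$ in the ball. Let
$\mu_0$ be the rate at rest. The choices $V=-vz_1$ and $V=v\|z\|$ give
\[
\mu_{\mathrm{straight}}=\mu_0+\frac{v^2}2,\qquad
\mu_{\mathrm{radial}}\ge\mu_0+\frac{v^2}2+\frac{(d-1)v}{2R}.
\]
The radial comparison thus charges slow motions a cost of order $v$.
Theorem~\ref{thm:dimd} shows that the true worst cost is $v^2/2$.

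Sharp results are known at the opposite extreme. Anderson's
inequality~\cite{anderson} shows that staying at rest is the
\emph{best} path for a harmonic trap, and Peres and Sousi~\cite{peres}
proved a similar principle for the Wiener sausage.

The closest results on the \emph{worst} path are deterministic. Bezdek
and Connelly~\cite{bezdek} proved the Kneser--Poulsen conjecture in
the plane. In particular, the area of an intersection of discs cannot
decrease when their centres are brought pairwise closer. Treeby and
Wang~\cite{treeby} deduced from their work that walking straight
minimizes the mean time needed to leave a ball from a uniformly random
starting point. That is the counterpart of~\eqref{eq:question} with
neither noise nor force. Gaussian analogues of the Kneser--Poulsen
inequality have been obtained by Aishwarya and Li~\cite{al1,al2}. They
compare a measure and its contracted image after convolution with a
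Gaussian, whereas containment involves a whole trajectory.

\subsection{A straighter path does not always keep the particle
  farther from the centre}
\label{sec:nocoupling}

The comparison theorems of~\cite{ikeda,pms} come from couplings. One
might hope, likewise, to couple the processes $Z^c$ and $Z^\ell$
associated with $c$ and $\ell$ so that $\|Z^c_t\|\le\|Z^\ell_t\|$ for
all $t$. This is \emph{impossible} in general.

Take $d=1$, $f=0$, $\sigma=1$. The trap rests during $[0,1]$ and moves
left at unit speed during $[1,2]$. During $[2,3]$, it either goes on
(path $\ell$) or comes back (path $c$). The event
\[
\mathcal A:=\{|Z_1|>3\}\cap\{\max(|Z_2|,|Z_3|)>1\}
\]
is increasing in the function $|Z|$, so a coupling would give
$\P^c(\mathcal A)\le\P^\ell(\mathcal A)$. Let $\varphi$ be the
standard normal density, and define the even functions
\[
N(w):=\int_{|x|>3}\varphi(x)\varphi(w-x)\,dx,\qquad
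H(w):=\int_{-1}^1\varphi(x-w)\,dx .
\]
Conditioning on $Z_2$ gives
\begin{align*}
\P^c(\mathcal A)-\P^\ell(\mathcal A)
&=\int_{-1}^1N(y-1)\,[H(y+1)-H(y-1)]\,dy\\
&=\int_0^1[N(1+y)-N(1-y)]\,[H(1-y)-H(1+y)]\,dy .
\end{align*}
The function $H$ is strictly decreasing on $\R_+$. The function $N$ is
a positive mixture of the functions $e^{-w^2/2}\cosh(xw)$ with $x>3$.
These are strictly increasing on $[0,2]$, because
$w\mapsto x\tanh(xw)-w$ is concave, vanishes at $0$ and is positive at
$2$. Hence $\P^c(\mathcal A)>\P^\ell(\mathcal A)$.

A proof of~\eqref{eq:question} must therefore use more about the
containment event than its monotonicity.

\section{Comparison Theorem under lag dominance assumption}
\label{sec:main}

Throughout this section, $f(z)=-\lambda z$ with $\lambda\ge0$. We
allow the radius to be any function $R:[0,T]\to(0,\infty]$, called a
\emph{radius profile}. We call the initial condition \emph{centred} if
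$Z_0=0$, or if $Z_0$ is independent of $B$ and has a density that is a
nonincreasing function of $\|z\|$. This covers the uniform law on a
ball centred at the origin and, when $\lambda>0$, the equilibrium law
of the trap at rest.

\subsection{Comparison Theorem in dimension $d\le2$}

Section~\ref{sec:fixed} shows that the lag accumulated since time $0$
is not enough. We therefore consider all time windows, and set
\[
L_c(s,t):=\Big\|\int_s^te^{-\lambda(t-u)}\dot c(u)\,du\Big\|,
\qquad 0\le s\le t\le T .
\]
This is the lag, at time $t$, of a noiseless particle that was at the
centre at time $s$.

\begin{theorem}[Comparison Theorem in dimension $d\le2$]
  \label{thm:plane}
  Let $d\le2$ and $f(z)=-\lambda z$. Let $c,\gamma$ be two paths such
  that
  \begin{equation}
    \label{eq:dom}
    \forall\, 0\le s\le t\le T,\quad L_c(s,t)\le L_\gamma(s,t).
  \end{equation}
  Then, for every centred initial condition and every radius profile,
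  \begin{equation}
    \label{eq:order}
    \Pc(c)\ge\Pc(\gamma).
  \end{equation}
  Conversely, suppose that for every $s\in[0,T)$ and every radius
  profile, \eqref{eq:order} holds on $[s,T]$ for a particle released
  at the centre at time $s$. Then~\eqref{eq:dom} holds.
\end{theorem}

The proof combines two known ideas. The first is to deform one
configuration of centres into the other inside a larger
space~\cite{alexander}, where Bezdek and Connelly~\cite{bezdek} showed
that two extra dimensions can be afforded for volumes. The second
comes from Royen's proof of the Gaussian correlation
inequality~\cite{royen}. He differentiates the Laplace transform of a
vector of Gaussian squares, and obtains a polynomial of degree at most
one in each variable, multiplied by the same transform with two more
degrees of freedom. Royen varies the covariance. We vary the means,
and his two extra degrees of freedom supply the two extra dimensions.

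\begin{lemma}
  \label{lem:main}
  Let $W$ be a standard Brownian motion in $\R^d$, $d\ge1$, and let
  $0=\theta_0<\theta_1<\dots<\theta_n$. Let $p_0,\dots,p_n$ and
  $q_0,\dots,q_n$ be points of $\R^d$ with $p_0=q_0=0$, and denote by
  $E_p,E_q$ their linear spans. Assume that
  \[
  \|p_i-p_j\|\le\|q_i-q_j\|\quad(0\le i<j\le n),\qquad
  \dim E_p+\dim E_q\le d+2 .
  \]
  Then, for all $r_1,\dots,r_n\ge0$,
  \[
  \P\big(\|W_{\theta_k}-p_k\|\le r_k,\ 1\le k\le n\big)\ge
  \P\big(\|W_{\theta_k}-q_k\|\le r_k,\ 1\le k\le n\big).
  \]
\end{lemma}

\begin{proof}
  Let $a=(a_0,\dots,a_n)$ be a configuration in $\R^m$ with $a_0=0$.
  Denote by $\nu^m_a$ the law on $\R_+^n$ of
  $(\frac12\|W_{\theta_k}-a_k\|^2)_{1\le k\le n}$, where $W$ is now
  $m$-dimensional. Denote its Laplace transform by $\hat\nu^m_a(s)$,
  for $s\in(0,\infty)^n$.

  \emph{Step 1: the Laplace transform in terms of distances.} Set
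  $b_k:=(\theta_k-\theta_{k-1})^{-1}$. Each coordinate of
  $(W_{\theta_k})_{1\le k\le n}$ is a centred Gaussian vector whose
  inverse covariance matrix $Q$ is given by
  \[
  x^\top Qx=\sum_{k=1}^nb_k(x_k-x_{k-1})^2,\qquad x_0:=0 .
  \]
  Thus $Q$ is positive definite and tridiagonal, $Q_{k-1,k}=-b_k$, and
  $Q\mathbf 1=(b_1,0,\dots,0)^\top$. Define
  \[
  S:=\mathrm{diag}(s),\quad G:=(Q+S)^{-1},\quad
  D:=\frac{\det(Q+S)}{\det Q},\quad M:=S-SGS=SGQ .
  \]
  Completing the square in each of the $m$ coordinates yields
  \begin{equation}
    \label{eq:laplace}
    \hat\nu^m_a(s)=D^{-m/2}e^{-\mathcal E(a)},\qquad
    \mathcal E(a):=\frac12\sum_{i,j=1}^nM_{ij}\,a_i^\top a_j .
  \end{equation}
  Since $2a_i^\top a_j=\|a_i\|^2+\|a_j\|^2-\|a_i-a_j\|^2$, one can
  write
  \[
  \mathcal E(a)=\frac12\sum_{0\le i<j\le n}w_{ij}\|a_i-a_j\|^2,
  \]
  where $w_{ij}=-M_{ij}=s_is_jG_{ij}$ for $1\le i<j$, and
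  $w_{0j}=(M\mathbf 1)_j=b_1s_jG_{1j}$.

  \emph{Step 2: the form of the weights.} Call a polynomial
  \emph{admissible} if it is a combination, with nonnegative
  coefficients, of the monomials $s^J:=\prod_{k\in J}s_k$, where
  $J\subset\{1,\dots,n\}$. We claim that every $Dw_{ij}$ is
  admissible.

  For a set of indices $I$, let $\Delta_I$ be the corresponding
  principal minor of $Q+S$, with empty determinants equal to $1$. Then
  \[
  \Delta_I=\sum_{J\subset I}\det(Q_{I\setminus J})\,s^J ,
  \]
  where $Q_{I\setminus J}$ is a principal submatrix of $Q$. Hence
  $\Delta_I$ is admissible, and it involves only the variables indexed
  by $I$. Cramer's rule for a tridiagonal matrix gives, for
  $1\le i\le j\le n$,
  \[
  \det(Q+S)\,G_{ij}
  =\Delta_{\{1,\dots,i-1\}}\;b_{i+1}\cdots b_j\;\Delta_{\{j+1,\dots,n\}} .
  \]
  The two minors involve disjoint sets of variables, and neither
  involves $s_i$ or $s_j$. The claim follows. By the assumption on the
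  distances, there are therefore constants $\kappa_J\ge0$ such that
  \begin{equation}
    \label{eq:poly}
    D\,\big(\mathcal E(q)-\mathcal E(p)\big)=\sum_J\kappa_J\,s^J .
  \end{equation}

  \emph{Step 3: interpolation.} For $\tau\in[0,1]$, set
  \[
  a_k(\tau):=\big(\sqrt{1-\tau}\,p_k,\ \sqrt\tau\,q_k\big)\in
  E_p\oplus E_q ,
  \]
  and identify this orthogonal sum with a subspace of $\R^{d+2}$. Then
  $\mathcal E(a(\tau))=(1-\tau)\mathcal E(p)+\tau\mathcal E(q)$.
  Consider the probability measure
  $\nu:=\int_0^1\nu^{d+2}_{a(\tau)}\,d\tau$. By~\eqref{eq:laplace}
  and~\eqref{eq:poly},
  \begin{align}
    \hat\nu^d_p(s)-\hat\nu^d_q(s)
    &=D\,\big(\mathcal E(q)-\mathcal E(p)\big)
      \int_0^1D^{-(d+2)/2}e^{-\mathcal E(a(\tau))}\,d\tau\nonumber\\
    &=\sum_J\kappa_J\,s^J\,\hat\nu(s).\label{eq:key}
  \end{align}

  \emph{Step 4: inversion.} Let $F_p,F_q$ be the joint distribution
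  functions of $\nu^d_p,\nu^d_q$. The measure $F_p(x)\,dx$ on $\R_+^n$
  has Laplace transform $\hat\nu^d_p(s)/(s_1\cdots s_n)$, and
  similarly for $q$. Let $\pi_J$ be the product measure whose $k$-th
  factor is $\delta_0$ if $k\in J$, and Lebesgue measure on $\R_+$
  otherwise. Its Laplace transform is $s^J/(s_1\cdots s_n)$.
  Divide~\eqref{eq:key} by $s_1\cdots s_n$. By uniqueness of Laplace
  transforms,
  \[
  F_p(x)\,dx=F_q(x)\,dx+\sum_J\kappa_J\;\pi_J*\nu .
  \]
  The last sum is a nonnegative measure. Thus $F_p\ge F_q$ almost
  everywhere, and then everywhere by right-continuity. Evaluating at
  $x_k=r_k^2/2$ ends the proof.
\end{proof}

Theorem~\ref{thm:plane} now follows by a change of time.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
  The exit event is the union over $t$ of the open subsets
  $\{z:\|z(t)\|>R(t)\}$ of the separable metric space $C([0,T],\R^d)$,
  so countably many of them cover it. It is therefore enough to
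  prove~\eqref{eq:order} when the constraint is imposed only at
  finitely many times $0=t_0<t_1<\dots<t_n$. By monotone convergence,
  we may also assume that the $R(t_k)$ are finite.

  Solving~\eqref{eq:sde} gives
  \[
  e^{\lambda t}Z_t=Z_0+W_{\theta(t)}-\int_0^te^{\lambda u}\dot c(u)\,du,
  \qquad \theta(t):=\sigma^2\int_0^te^{2\lambda u}\,du,
  \]
  where $W$ is a standard Brownian motion independent of $Z_0$. Set
  \[
  \theta_k:=\theta(t_k),\quad r_k:=e^{\lambda t_k}R(t_k),\quad
  p_k:=\int_0^{t_k}e^{\lambda u}\dot c(u)\,du,
  \]
  and define $q_k$ in the same way from $\gamma$. For $i<j$ one has
  $\|p_i-p_j\|=e^{\lambda t_j}L_c(t_i,t_j)$, so~\eqref{eq:dom} gives
  the distance assumption of Lemma~\ref{lem:main}. The dimension
  assumption holds because $2d\le d+2$. This proves~\eqref{eq:order}
  when $Z_0=0$.

  For a random initial condition, apply Lemma~\ref{lem:main} with the
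  $n+1$ positive times $h+\theta_0,\dots,h+\theta_n$, where $h>0$, and
  with the centres and radii indexed by $0,\dots,n$. Condition on
  $W_h=z$, multiply by $(2\pi h)^{d/2}$, and let $h\to\infty$.
  Monotone convergence gives
  \begin{multline}
    \label{eq:lebesgue}
    \int_{\R^d}\P\big(\|z+W_{\theta_k}-p_k\|\le r_k,\ 0\le k\le n\big)\,dz\\
    \ge\int_{\R^d}\P\big(\|z+W_{\theta_k}-q_k\|\le r_k,\ 0\le k\le n\big)\,dz .
  \end{multline}
  With $r_0$ replaced by $\min(r_0,r)$, this is~\eqref{eq:order} for
  $Z_0$ uniform on the centred ball of radius $r$. Every radially
  nonincreasing density is a mixture of such laws.

  For the converse, fix $s<t$ and let $R$ be infinite except at time
  $t$. For a particle released at time $s$, the vector $Z_t$ is
  Gaussian. Its covariance is scalar and does not depend on the path,
  and its mean has norm $L_c(s,t)$ or $L_\gamma(s,t)$. The probability
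  of a centred ball is strictly decreasing in that norm, which
  gives~\eqref{eq:dom}.
\end{proof}

\begin{remark}
  \label{rem:kp}
  The left side of~\eqref{eq:lebesgue} equals
  $\E\vol\bigcap_k\mathcal B(p_k-W_{\theta_k},r_k)$, where
  $\mathcal B(x,r)$ is the ball of centre $x$ and radius $r$. Letting
  $\theta_n\to0$ with $d=2$ recovers the theorem of Bezdek and
  Connelly on intersections of discs. In the same way, removing the
  dimension assumption from Lemma~\ref{lem:main} would prove the
  Kneser--Poulsen conjecture for intersections in $\R^d$. To our
  knowledge it is open for $d\ge3$; see~\cite{arman} for recent
  progress.
\end{remark}

\subsection{Comparison Theorem in arbitrary dimension}

Denote by $\dim c$ the dimension of the linear span of $c([0,T])$. The
two spare dimensions in Lemma~\ref{lem:main} allow an arbitrary path
to be compared with a straight or a planar one.

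\begin{theorem}[Comparison Theorem in dimension $d\ge1$]
  \label{thm:dimd}
  Let $f(z)=-\lambda z$, and fix a centred initial condition and a
  radius profile. If $c,\gamma$ satisfy~\eqref{eq:dom} and
  $\dim c+\dim\gamma\le d+2$, then $\Pc(c)\ge\Pc(\gamma)$. In
  particular:
  \begin{description}
  \item[(i)] For every integrable speed profile $v\ge0$,
    \[
    \min_{c\,:\,\|\dot c\|\le v}\Pc(c)=\Pc(\ell).
    \]
  \item[(ii)] Let $d\ge2$, and let $v,\omega>0$ be constants with
    $\omega T\le\pi$. Among the $C^2$ paths with speed equal to $v$
    and acceleration at most $v\omega$, the containment probability is
    maximized by the circular arc of radius $v/\omega$.
  \end{description}
\end{theorem}

\begin{proof}
  In the proof of~\eqref{eq:order}, the assumption $d\le2$ was used
  only to bound $\dim E_p+\dim E_q$. The points $p_k$ lie in the span
  of $c$, and the points $q_k$ in the span of $\gamma$, so the same
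  proof applies.

  \textbf{(i)} One has $\dim c+\dim\ell\le d+1$ and
  \[
  L_c(s,t)\le\int_s^te^{-\lambda(t-u)}v(u)\,du=L_\ell(s,t).
  \]

  \textbf{(ii)} Let $c$ be the arc and $\gamma$ a competitor, so that
  $\dim c+\dim\gamma\le 2+d$. The angle between $\dot\gamma(u)$ and
  $\dot\gamma(u')$ is at most $\omega|u-u'|\le\pi$. Hence
  \[
  \dot\gamma(u)^\top\dot\gamma(u')\ge v^2\cos(\omega(u-u'))
  =\dot c(u)^\top\dot c(u').
  \]
  Multiplying by $e^{-\lambda(2t-u-u')}$ and integrating over
  $[s,t]^2$ gives $L_\gamma(s,t)^2\ge L_c(s,t)^2$.
\end{proof}

\begin{remark}
  When $v$ and $R$ are constant, the worst case in (i) is the
  containment probability of an autonomous Ornstein--Uhlenbeck
  process. Its decay rate is the principal Dirichlet eigenvalue of
  \[
  -\tfrac{\sigma^2}2\Delta+(\lambda z+ve_1)^\top\nabla
  \]
  in the ball. By axial symmetry this is a problem in at most two
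  variables, whatever $d$ is. By conditioning, the bound in (i) also
  covers random paths that are independent of $(Z_0,B)$.
\end{remark}

\section{Link with contracting systems}
\label{sec:contraction}

From now on, $R$ is constant and $Z_0=0$. A force $f$ is
\emph{contracting} with rate $\lambda\ge0$ in the identity
metric~\cite{lohmiller} if
\[
\forall x,y,\quad (f(x)-f(y))^\top(x-y)\le-\lambda\|x-y\|^2 .
\]
It was observed in~\cite{pms} that two trajectories of such a system
stay together at least as well as those of the harmonic system with
the same rate. We now examine whether contracting traps also share the
worst path of the harmonic trap.

A force with a curl has its own worst path. Let
$f(z)=-(\lambda\,\mathrm{Id}+\Omega)z$ with $\Omega$ antisymmetric.
Then $e^{t\Omega}Z_t$ solves the harmonic equation with velocity
$e^{t\Omega}\dot c(t)$. By Theorem~\ref{thm:dimd}, a worst path is
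given by $\dot c(t)=v(t)e^{-t\Omega}e_1$. In the plane, for constant
$v>0$ and $\Omega\ne0$, this is a circle. We therefore concentrate on
symmetric gradient forces.

\subsection{Contracting traps in dimension $d=1$}

\begin{theorem}
  \label{thm:line}
  Let $d=1$, and let $f$ be Lipschitz, odd and nonincreasing. Then
  \eqref{eq:question} holds for every integrable speed profile $v$ and
  all $R,T,\sigma>0$.
\end{theorem}

Section~\ref{sec:nocoupling} rules out a coupling of the two
particles. We let the \emph{test intervals} move instead, which is a
form of Siegmund duality~\cite{siegmund}. Call $[a,b]$ a \emph{left
interval} if $|b|\le-a$, that is, if $a\le b$ and the midpoint is
nonpositive.

\begin{lemma}
  \label{lem:coupling}
  Let $g$ be odd and Lipschitz, and let $[a,b]$ be a left interval.
  One can couple two solutions $A,A'$ of
  $d\xi_t=g(\xi_t)\,dt+\sigma\,dB_t$, started at $a$ and $b$, so that
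  at every time either $A_t=A'_t$ or $[A_t,A'_t]$ is a left interval.
\end{lemma}

\begin{proof}
  Let $\tau_0$ be the first time at which $A$ vanishes. Run $A$ and
  $A'$ independently until the first time $\tau$ at which $|A'|=|A|$.
  By continuity, $\tau\le\tau_0$. On $[\tau,\tau_0]$ set $A'=\pm A$,
  with the sign observed at time $\tau$, and after $\tau_0$ set
  $A'=A$. Since $g$ is odd, $A'$ is a solution. Moreover $|A'|\le-A$
  up to time $\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
  By symmetry we may replace $\ell$ by $-\ell$, which pushes $Z$ to
  the right. The diffusion with drift $f$ is reversible with respect
  to the even, log-concave density
  \[
  \rho(x):=\exp\Big(\frac2{\sigma^2}\int_0^xf(y)\,dy\Big).
  \]
  Fix $\delta=T/n$, and let $K$ be the transition operator of this
  diffusion over time $\delta$. Define two sub-probability measures
  $\mu$ and $\nu$ as follows. Both start as the probability with
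  density proportional to $\rho\ind{[-\delta,\delta]}$. Then, for
  $k=1,\dots,n$, perform three operations in turn:
  \begin{itemize}
  \item apply $K$ to both measures;
  \item translate $\mu$ by $\beta:=c((k-1)\delta)-c(k\delta)$, and
    $\nu$ by $\alpha:=\int_{(k-1)\delta}^{k\delta}v\ge|\beta|$;
  \item restrict both measures to $[-R,R]$.
  \end{itemize}

  Let $\mathcal H$ be the set of Borel functions $h\ge0$ such that
  $h(a)\le h(b)$ for every left interval $[a,b]$. This set is stable
  under products. It contains the nonnegative functions that are
  nondecreasing in $x$, and those that are nonincreasing in $|x|$,
  such as $\rho$. We show that each operation preserves the following
  properties, which hold initially:
  \begin{description}
  \item[(a)] $\nu$ has a density $h\rho$ with $h\in\mathcal H$;
  \item[(b)] $\mu(I)\ge\nu(I)$ and $\mu(-I)\ge\nu(I)$ for every left
    interval $I$.
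  \end{description}

  \emph{Diffusion.} By reversibility, $h$ is replaced by $Kh$. For a
  left interval $I=[a,b]$, Lemma~\ref{lem:coupling} with $g=f$ gives
  $Kh(a)=\E h(A_\delta)\le\E h(A'_\delta)=Kh(b)$. This proves (a).

  Let $\Phi$ be the stochastic flow of the diffusion over
  $[0,\delta]$. It is an increasing homeomorphism of $\R$. Since the
  noise is additive, reversing time shows that $\Phi^{-1}(y)$ has the
  law at time $\delta$ of the diffusion with drift $-f$ started at
  $y$. Take $A,A'$ from Lemma~\ref{lem:coupling}, now with $g=-f$, and
  set $I':=[A_\delta,A'_\delta]$. Then
  \[
  K\ind{I}(x)=\P(\Phi^{-1}(a)\le x)-\P(\Phi^{-1}(b)<x)=\P(x\in I').
  \]
  By oddness, $K\ind{-I}(x)=\P(x\in-I')$. The interval $I'$ is either
  a left interval or a point, and $\nu$ has no atoms. Hence
  \[
  (\mu K)(\pm I)=\E\mu(\pm I')\ge\E\nu(I')=(\nu K)(I),
  \]
  which proves (b).

  \emph{Translation.} The function $h$ is replaced by
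  $h(x-\alpha)\cdot\rho(x-\alpha)/\rho(x)$. The first factor is in
  $\mathcal H$, because a left interval shifted to the left is still a
  left interval. The second is nondecreasing, because $\rho$ is
  log-concave. This proves (a).

  Fix $r\ge0$ and write $I_u:=[-u-r,-u+r]$ for $u\ge0$. Since
  $h\rho\in\mathcal H$, the absolutely continuous function
  $u\mapsto\nu(I_u)$ satisfies, almost everywhere,
  \[
  \frac d{du}\nu(I_u)=(h\rho)(-u-r)-(h\rho)(-u+r)\le0 .
  \]
  The midpoint of $\pm I_u-\beta$ has absolute value $u'\le u+\alpha$.
  Therefore
  \[
  \mu(\pm I_u-\beta)\ge\nu(I_{u'})\ge\nu(I_{u+\alpha})=\nu(I_u-\alpha),
  \]
  which is (b) for the translated measures.

  \emph{Restriction.} One has $\ind{[-R,R]}\in\mathcal H$, which
  proves (a). The intersection of a left interval with $[-R,R]$ is
  empty or a left interval, which proves (b).

  To conclude, let $Z^{c,n}$ solve
  \[
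  Z^{c,n}_t=Z^{c,n}_0+\int_0^tf(Z^{c,n}_u)\,du
  -c(\delta\lfloor t/\delta\rfloor)+\sigma B_t ,
  \]
  with the initial law above, and define $Z^{-\ell,n}$ likewise.
  Property (b) with $I=[-R,R]$ shows that, for every $R$,
  \[
  \P\Big(\max_{1\le k\le n}|Z^{c,n}_{k\delta}|\le R\Big)\ge
  \P\Big(\max_{1\le k\le n}|Z^{-\ell,n}_{k\delta}|\le R\Big).
  \]
  By Gronwall's lemma, the two maxima converge almost surely to
  $\sup_{t\le T}|Z^c_t|$ and $\sup_{t\le T}|Z^{-\ell}_t|$. Stochastic
  order is preserved under convergence in law, so
  $\Pc(c)\ge\Pc(\ell)$.
\end{proof}

\subsection{A straight path is not always the worst in dimension $d=2$}

A stiff planar trap flattens the law of the particle onto a circle,
leaving only an angular uncertainty. A sideways move turns it into a
radial uncertainty, which the trap then erases. After that, the
position of the particle is known precisely enough to throw it out.

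\begin{theorem}
  \label{thm:counter}
  Let $d=2$ and $\varepsilon>0$. There exist a Lipschitz,
  rotation-invariant gradient force $f$ that is contracting with a
  positive rate, constants $\sigma,R,T>0$, and a piecewise linear path
  $c$, such that
  \[
  \Pc(c)<\varepsilon\qquad\text{and}\qquad\Pc(\ell)>1-\varepsilon,
  \]
  where $\ell$ is the straight path with the same non-constant speed
  $v=\|\dot c\|$.
\end{theorem}

\begin{proof}
  Let $\Pi$ be the projection onto the closed unit disc. For $k\ge3$,
  set
  \[
  f_k(z):=-k\,(z-\Pi(z))-z/k .
  \]
  This is minus the gradient of
  $\frac k2(\|z\|-1)_+^2+\frac1{2k}\|z\|^2$, so it is contracting with
  rate $1/k$. The trap rests during $[0,1]$. It then makes three
  constant-velocity dashes of duration $k^{-2}$, separated by two
  pauses of duration $k^{-1/2}$. Let $T_k$ be the final time. The
  dashes move the trap by $-J_1,-J_2,-J_3$, where
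  \[
  (J_1,J_2,J_3)=
  \begin{cases}
    (2e_1,\ 2e_2-e_1,\ 3e_2)&\text{for the path } c,\\
    (2e_1,\ \sqrt5\,e_1,\ 3e_1)&\text{for the straight path.}
  \end{cases}
  \]
  The direction of the straight path does not matter, by rotation
  invariance.

  \emph{Step 1: $k\to\infty$ with $\sigma$ fixed.} Let
  $\mathcal G:=\{\sup_{t\le1}\|\sigma B_t\|<1/2\}$. On this event, $Z$
  stays in the unit disc during $[0,1]$, and
  $\|Z_t-\sigma B_t\|\le1/k$ there. For $t\ge1$, let $z_t$ be the
  noiseless solution of~\eqref{eq:sde} with $z_1=Z_1$. By It\^o's
  formula and contraction,
  \[
  d\|Z_t-z_t\|^2\le2\sigma^2dt+2\sigma(Z_t-z_t)^\top dB_t .
  \]
  Optional stopping then gives, for every $\eta>0$,
  \[
  \P\Big(\sup_{1\le t\le T_k}\|Z_t-z_t\|\ge\eta\Big)
  \le\frac{2\sigma^2(T_k-1)}{\eta^2}\longrightarrow0 .
  \]
  On $\mathcal G$ one has $\|z_t\|\le1+\sum_i\|J_i\|$, so
  $f_k(z_t)=O(k)$. During a dash, $z$ therefore follows a segment with
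  displacement $J_i$, up to an error $O(1/k)$. During a pause, $z$
  moves radially according to $\dot r=-k(r-1)_+-r/k$, so the pause
  acts as $\Pi$ up to an error $o(1)$. Define
  \[
  x_1:=\sigma B_1+J_1,\qquad x_2:=\Pi(x_1)+J_2,\qquad x_3:=\Pi(x_2)+J_3 .
  \]
  The norm is convex along segments and decreases during pauses.
  Hence, on $\mathcal G$, $\sup_{t\le T_k}\|Z_t\|$ converges in
  probability to $Y:=\max_i\|x_i\|$.

  \emph{Step 2: $\sigma\to0$.} Almost surely, $\mathcal G$ holds for
  small $\sigma$, and then $\|x_1\|$ and $\|x_2\|$ lie in
  $(1,1+\sqrt5]$ for both paths. Write $\Pi(x_1)=(\cos\phi,\sin\phi)$.
  Then $\phi/\sigma\to e_2^\top B_1/2$, which is almost surely
  nonzero. If $\psi$ is the angle between $x_2$ and $J_3$, then
  \[
  \|x_3\|=\sqrt{10+6\cos\psi}=4-\tfrac38\psi^2+O(\psi^4).
  \]
  For the path $c$, one has $x_2=(\cos\phi-1,\ 2+\sin\phi)$. Thus
  $\psi=O(\phi^2)$ and $4-Y^c=O(\sigma^4)$. For the straight path,
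  $x_2=(\sqrt5+\cos\phi,\ \sin\phi)$. Thus
  $\psi\sim|\phi|/(1+\sqrt5)$, and $(4-Y^\ell)/\sigma^2$ has a
  positive limit.

  We can therefore fix $\sigma\in(0,1)$ such that, with probability
  greater than $1-\varepsilon/2$, the event $\mathcal G$ holds and
  $Y^\ell<4-\sigma^3<Y^c$. Set $R:=4-\sigma^3$. By Step 1, the
  conclusion holds with $f=f_k$ and $T=T_k$ for $k$ large enough.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For an isotropic harmonic trap with a centred initial condition, a
speed limit that has been validated along a straight line is valid,
with no loss, along every path chosen in advance. In the plane, any
two paths whose lags are ordered over all time windows have ordered
containment probabilities. For a particle released at the centre, the
straight-line principle extends to odd contracting forces on the line.
It does not extend to all rotation-invariant contracting forces in the
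plane.

Two questions remain open. The counter-example of
Theorem~\ref{thm:counter} uses a strongly varying speed, and we do not
know whether~\eqref{eq:question} holds for rotation-invariant
contracting gradient forces in dimension $d\ge2$ when $v$ is constant.
We also do not know whether the dimension assumption can be dropped
from Theorem~\ref{thm:dimd}, a question tied by Remark~\ref{rem:kp} to
the Kneser--Poulsen conjecture.

\end{document}
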